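\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Empirical Bayes $p$-values for One-Sided Hypotheses under an Arbitrary Null Prior: The Exact Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider testing whether each of many unit-variance Gaussian means is positive. If some null means are negative, the usual $p$-values are conservative. Seo, Lim, Choi and Jeong correct them by estimating the null distribution from the $n$ statistics below a cutoff $\xi$, and prove consistency when the null prior lies in one of two one-parameter families. We remove the parametric assumption and determine the cost of doing so. For an arbitrary prior on $(-\infty,0]$, the minimax error of the corrected $p$-values is, up to constant factors,
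\[
n^{-1/4}(\log n)^{-1/2}\exp\bigl(-\tfrac{\xi}{2}\sqrt{\log n}\bigr).
\]
We also find the exact rate when the truncated sample is contaminated, and the minimax exponent for $p$-values far in the tail. The upper and lower bounds come from one explicit factorization of the Gaussian characteristic function. It also shows that the nonparametric maximum likelihood estimator is consistent for every null prior. Finally, the Benjamini--Hochberg (BH) and Storey--BH procedures, applied to the minimax $p$-values, control the false discovery rate and match their oracle versions up to polynomially small errors.
\end{abstract}

\section{Introduction}

\subsection{One-Sided Tests with an Unknown Null Distribution}
Let $Z_i\sim N(\mu_i,1)$, $i=1,\dots,m$, and suppose that each hypothesis $\mu_i\le0$ is to be tested against $\mu_i>0$ with false discovery rate (FDR) at most $q$. Write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. The $p$-value $1-\Phi(Z_i)$ is calibrated at $\mu_i=0$, and it wastes power when many null means are negative.

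If the null means are drawn from a prior $M_0$, a null statistic has distribution function $F_0=\Phi*M_0$, and $p_i^{\mathrm{oracle}}=1-F_0(Z_i)$ is uniform under the null. \citet{seo} therefore estimate $F_0$ and use
\[
p_i^{\mathrm{EB}}=1-\hat F_0(Z_i).
\]
To keep signals out of the fit, they compute $\hat F_0$ from the statistics below a cutoff $\xi$. The $p$-values that matter belong to statistics above $\xi$, so the method has to extrapolate. We ask how accurately this can be done when nothing is known about $M_0$.

\subsection{Problem Setting}
We use the two-groups model. Independently over $i$, hypothesis $i$ is null with probability $\pi_0$, in which case $Z_i\sim F_0$; otherwise $Z_i\sim F_1$. Put $F=\pi_0F_0+(1-\pi_0)F_1$. The cutoff $\xi\in\R$ is fixed.

Let $\M$ be the set of all probability measures on $(-\infty,0]$. For $M\in\M$ define
\[
f_M=\phi*M,\qquad h_M=\frac{f_M}{F_M(\xi)},\qquad g_M=h_M\,\mathbb I_{(-\infty,\xi]},
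\]
where $F_M,H_M,G_M$ denote the integrals of $f_M,h_M,g_M$ from $-\infty$. Thus $F_0=F_{M_0}$, and $g_{M_0}$ is the truncated null density. Note that $F_M\ge\Phi$ for all $M\in\M$.

Let $\mathcal S_0=\{i:Z_i\le\xi\}$ and $n=|\mathcal S_0|$. Given $\mathcal S_0$, the retained statistics are i.i.d.\ from a law $P$ on $(-\infty,\xi]$, and
\begin{equation}\label{eq:leak}
\|P-g_{M_0}\|_1\le 2(1-\pi_0)F_1(\xi)/F(\xi).
\end{equation}
Here $\|\cdot\|_1$ is the $L^1$ norm, or the total variation norm of a measure. The zero assumption of \citet{efron04} says that $F_1(\xi)=0$, so that $P=g_{M_0}$. With Gaussian alternatives it can hold only approximately. We therefore study estimation from i.i.d.\ observations $Z_1,\dots,Z_n\sim P$ over the class
\[
\mathcal P_\eta=\{(M_0,P):M_0\in\M,\ \|P-g_{M_0}\|_1\le\eta\}.
\]
The case $\eta=0$ is the sampling model in the theorems of \citet{seo}.

\subsection{Existing Results and Their Scope}
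The closest results are Theorems 1 and 2 of \citet{seo}. They assume that $M_0$ is a point mass or a half-normal distribution, with its parameter in a compact set, and prove that the truncated maximum likelihood estimator (MLE) is consistent. It follows that $p_i^{\mathrm{EB}}-p_i^{\mathrm{oracle}}\to0$ in probability. No rate is given, their more flexible discrete prior is not covered, and FDR control is left open.

\citet{zhao}, \citet{tian} and \citet{ellis} handle conservative $p$-values by conditioning or discarding, and do not estimate $F_0$. \citet{efron07} fits a Gaussian null by truncated likelihood, and \citet{caijin} and \citet{kotekal} obtain minimax rates for the parameters of a Gaussian null. In a Gaussian factor model, \citet{kim} reconstruct the tail of a Gauss--Hermite null and prove consistency and asymptotic FDR control. Their examples show that a good fit below the cutoff can extrapolate badly.

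Other work concerns truncation and extrapolation as such. \citet{tai} learn finite Gaussian mixtures from censored data, and \citet{green} study maximum likelihood for truncated mixtures. \citet{dask} extrapolate very smooth log-densities on a bounded domain. \citet{batenkov} and \citet{brown} derive power laws for deterministic extrapolation, from a bounded interval, of entire and of completely monotone functions. The latter problem is related to ours because $f_M/\phi$ is completely monotone. In our problem both the support of the prior and the observation window are unbounded, and to our knowledge its minimax rate was not known, even at the level of the exponent.

\subsection{Our Contributions}
\begin{itemize}
\item We determine the minimax error of empirical Bayes $p$-values over $\mathcal P_\eta$ up to constant factors (Theorem~\ref{thm:main}). No shape, smoothness or moment condition is placed on $M_0$. The upper bound holds for all $p$-values simultaneously, and the lower bound holds at each fixed value of the statistic.
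\item We find the minimax exponent for the $p$-value at $x\sqrt{\log n}$, the scale of rejection thresholds when signals are sparse (Theorem~\ref{thm:tail}). There is a transition at $x=1/\pi$.
\item We extend the consistency of the truncated MLE from two parametric families to all of $\M$, with a rate (Theorem~\ref{thm:mle}).
\item We prove asymptotic FDR control for the BH \citep{bh} and Storey--BH \citep{storey} procedures applied to our $p$-values (Theorem~\ref{thm:fdr}). For these $p$-values, this answers the first open question of \citet{seo}.
\end{itemize}
The main tool is an approximate factorization in the manner of the Wiener--Hopf method \citep{noble}. That linear estimators and two-point lower bounds should match is a general principle \citep{donoho,jn}. The work here is to construct both explicitly.

\medskip\noindent\textbf{Outline.} Section~\ref{sec:methods} gives the estimators and the theorems, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

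\section{Methods}\label{sec:methods}
For $\eps\in(0,1)$ put
\[
T=\sqrt{2\log(1/\eps)},\qquad \rho=\rho(\eps)=\frac{\sqrt\eps}{T}\,e^{-\xi T/2}=\frac1T\,e^{-T^2/4-\xi T/2}.
\]
The positive constants $C,c,\eps_0$ may change from line to line. They depend only on $\xi$ and on quantities declared fixed. We take $\eps_0$ small enough that $\eps\le\rho$ for $\eps\le\eps_0$. The Fourier transform of $u$ is $\int e^{i\omega x}u(x)\,dx$, and the inverse transform of $U$ is $\check U(x)=(2\pi)^{-1}\int e^{-i\omega x}U(\omega)\,d\omega$.

\subsection{Extrapolating beyond the Truncation Point}
For non-real $\omega$ let $S(\omega)=\sqrt{T^2-\omega^2}$, with $\Re S>0$, and
\[
V=\frac{TS^2}{(T+S)^3},\qquad \Gamma(\omega)=\frac1{4\pi i}\int_{-T}^T\frac{T^2-s^2}{s-\omega}\,ds .
\]
For $\tau\in\{\xi,-\xi\}$ define
\begin{equation}\label{eq:AB}
A=Ve^{\Gamma+\tau(S-i\omega)/2}\quad(\Im\omega<0),\qquad
B=Ve^{\Gamma+\tau(S+i\omega)/2}\quad(\Im\omega>0).
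\end{equation}
Both functions extend continuously to $\R$, and $\eps B/A=e^{-\omega^2/2+i\tau\omega}$ on $(-T,T)$. The choice $\tau=\xi$ gives the estimator, and $\tau=-\xi$ gives the lower bound.

Take $\tau=\xi$. Fix a smooth even function $\chi$ that equals $1$ on $[-3/4,3/4]$ and vanishes outside $[-4/5,4/5]$. Let $k$ be the inverse transform of $\chi(\cdot/T)$, and set
\[
Q(\lambda)=\frac{\chi(\lambda/T)e^{i\xi\lambda}}{A(-\lambda)},\qquad
J(x,\lambda)=\int_{-\infty}^xe^{i\lambda(x-u)}\check A(u)\,du .
\]
For $z\le\xi$, let $K_z$ be the inverse transform of $\lambda\mapsto-Q(\lambda)J(z-\xi,\lambda)$. We measure it in the Hilbert norm
\[
\|u\|_*^2=\int|u(t)|^2\{1+(t-T/\pi)^2\}\,dt,
\]
which satisfies $\|u\|_1\le\sqrt\pi\|u\|_*$. Lemma~\ref{lem:extra} recovers the whole null density, linearly, from its truncated part. It is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:extra}
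For $\eps\le\eps_0$, $z\le\xi$ and $M\in\M$, the function $K_z$ is real, and
\begin{equation}\label{eq:extra}
\|K_z\|_*\le\frac{C\rho}{\eps},\qquad
\Bigl\|h_M-\int\{k(\cdot-z)+K_z\}\,g_M(z)\,dz\Bigr\|_1\le C\rho .
\end{equation}
Consequently, for all $M,M'\in\M$,
\begin{equation}\label{eq:stab}
\|g_M-g_{M'}\|_1\le\eps\quad\Longrightarrow\quad\|f_M-f_{M'}\|_1\le C\rho(\eps).
\end{equation}
\end{lemma}

\begin{remark}
The square root in $\rho$ has a short explanation when $\xi=0$. For a signed measure $\nu$ on $(-\infty,0]$, Plancherel's identity and $e^{-\omega^2}\le e^{-\omega^2/2}$ give
\[
\|\phi*\nu\|_2^2\le\int(\phi*\nu)\,d\nu\le\|\nu\|_1\sup_{z\le0}|\phi*\nu(z)|.
\]
\end{remark}

\subsection{Minimax Estimation with Unrestricted $M_0$}
Algorithm~\ref{alg} replaces $g_M$ in \eqref{eq:extra} by the empirical distribution and then projects onto the model.

\begin{algorithm}[!htb]
\caption{Estimation of $F_0$}\label{alg}
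\begin{algorithmic}[1]
\State \textbf{Input:} truncated sample $Z_1,\dots,Z_n$, with empirical distribution function $\mathbb G_n$; cutoff $\xi$; contamination bound $\eta\ge0$.
\State Set $\eps=n^{-1/2}+\eta$ and compute
\[
\tilde H(t)=\frac1n\sum_{i=1}^n\int_{-\infty}^t\{k(s-Z_i)+K_{Z_i}(s)\}\,ds .
\]
\State Choose $\hat M\in\M$ with $\mathcal D(\hat M)\le\inf_{\M}\mathcal D+1$, where
\[
\mathcal D(M)=\|H_M-\tilde H\|_\infty/\rho+\|G_M-\mathbb G_n\|_\infty/\eps .
\]
\State \Return $\hat F_0=F_{\hat M}$.
\end{algorithmic}
\end{algorithm}

Step 3 is a convex problem in the measure $M/F_M(\xi)$. A measurable choice is the first admissible element in a list of the finitely supported priors with rational atoms and weights.

Denote the minimax risk for the $p$-value at $z$ by
\[
\mathfrak R(z)=\inf_{\tilde p}\ \sup_{\mathcal P_\eta}\ \E\bigl|\tilde p-\{1-F_0(z)\}\bigr|,
\]
where $\tilde p$ ranges over all estimators based on $Z_1,\dots,Z_n$. The following is our main result. Its proof is in Appendix~\ref{app:B}.

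\begin{theorem}\label{thm:main}
Fix $\xi,z_0\in\R$ and $x\in(0,1/\pi)$, and let $\eps=n^{-1/2}+\eta\le\eps_0$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} satisfies $\sup_{\mathcal P_\eta}\E\|\hat F_0-F_0\|_\infty\le C\rho(\eps)$.
\item[(b)] For every $z\in[z_0,xT]$, we have $\mathfrak R(z)\ge c\rho(\eps)$.
\end{itemize}
In particular, when $\eta=0$, the minimax risk in supremum norm and the minimax risk at any fixed $z$ are both of exact order
\[
r_n=n^{-1/4}(\log n)^{-1/2}\exp\bigl(-\tfrac\xi2\sqrt{\log n}\bigr).
\]
\end{theorem}

Since $\max_i|p_i^{\mathrm{EB}}-p_i^{\mathrm{oracle}}|\le\|\hat F_0-F_0\|_\infty$, the null $p$-values are asymptotically exact, uniformly over all null priors.

Far in the tail the $p$-values are small, and a finer bound is needed. Define
\[
\psi(y)=\frac{(1+y^2)\operatorname{arccot}y-y}{2\pi},\qquad
\gamma(x)=\max_{y\ge0}\{xy-y^2/2+\psi(y)\}.
\]
We have $\pi\psi'(y)=y\operatorname{arccot}y-1$ and $\pi\psi''(y)=\operatorname{arccot}y-y/(1+y^2)$. Hence $\psi$ is positive and strictly decreasing on $[0,\infty)$, and
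\begin{equation}\label{eq:psi}
\psi(0)=\tfrac14,\qquad\psi'(0)=-\tfrac1\pi,\qquad0<\psi''\le\tfrac12 .
\end{equation}
So $\gamma(x)=1/4$ for $x\le1/\pi$, while for $x>1/\pi$ the maximum is attained at a unique $y>0$. Moreover,
\begin{equation}\label{eq:gam}
x^2/2<\gamma(x)<x^2/2+1/4\qquad(x>0).
\end{equation}
The next theorem is also proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:tail}
Fix $\xi\in\R$ and $x>1/\pi$. As $\eps=n^{-1/2}+\eta\to0$,
\[
\mathfrak R(xT)=\exp\{-\gamma(x)T^2+O(T)\},
\]
and Algorithm~\ref{alg} attains the upper bound. In particular, $\mathfrak R(x\sqrt{\log n})=n^{-\gamma(x)+o(1)}$ when $\eta=0$.
\end{theorem}

By \eqref{eq:gam}, this error is polynomially smaller than the standard $p$-value at the same point. For example, $\gamma(\sqrt2)\approx1.07$ at the Bonferroni scale.

\subsection{Maximum Likelihood with Unrestricted $M_0$}
Let $\hat M_{\mathrm{ML}}$ maximize $\prod_{i=1}^ng_M(Z_i)$ over $\M$. The class $\{g_M\}$ is convex: the average of $g_M$ and $g_{M'}$ corresponds to the prior proportional to $M/F_M(\xi)+M'/F_{M'}(\xi)$, and similarly for other weights. A maximizer exists by the convex hull argument of \citet{lindsay}, because $\mu\mapsto(g_{\delta_\mu}(Z_i))_{i\le n}$ is continuous and vanishes at $-\infty$. Appendix~\ref{app:C} proves the following bound.

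\begin{theorem}\label{thm:mle}
There is a constant $C_0=C_0(\xi)$ with the following property. Let $M_0\in\M$ be arbitrary, and let $Z_1,\dots,Z_n$ be i.i.d.\ from $g_{M_0}$, with $n\ge2$. For $L\in[\sqrt{\log n},n]$ put
\[
\eps_n=C_0\bigl\{L(\log n)^{3/2}/n+F_0(-L)\bigr\}^{1/2}.
\]
If $\eps_n\le\eps_0$, then $\|f_{\hat M_{\mathrm{ML}}}-f_{M_0}\|_1\le C\rho(\eps_n)$ with probability at least $1-1/n$.
\end{theorem}

Taking $L=\sqrt n$ gives consistency for every $M_0$. If $M_0$ is sub-Gaussian, as are the priors in all three families of \citet{seo}, we can take $L$ to be a multiple of $\sqrt{\log n}$. The bound is then of order $r_n\sqrt{\log n}$.

\subsection{Multiple Testing Procedure}
We return to all $m$ statistics. Run Algorithm~\ref{alg} with $\eta=0$ on $\{Z_i:i\in\mathcal S_0\}$, and put
\[
\hat\pi_0=\frac{n}{m\hat F_0(\xi)}.
\]
This is Storey's estimator with tuning parameter $1-\hat F_0(\xi)$. If $n\le1$, set $\hat F_0=\Phi$ and $\hat\pi_0=1$.

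Hypotheses in $\mathcal S_0$ are never rejected; formally, both their empirical Bayes and their oracle $p$-values are set to $+\infty$. Recall that BH at level $\alpha$ finds the largest $r$ such that at least $r$ of the $p$-values are at most $\alpha r/m$, and rejects those hypotheses. Let $\mathcal R^{\mathrm{EB}}(\alpha)$ and $\mathcal R^{\mathrm{oracle}}(\alpha)$ be the two rejection sets. As in \citet{rv}, we compare with the oracle at a slightly perturbed level. The proof is in Appendix~\ref{app:D}.

\begin{theorem}\label{thm:fdr}
Fix $\xi\in\R$, $q,\kappa\in(0,1)$ and $\beta\in(0,1/2]$. Let $\pi_0$, $M_0$ and $F_1$, which may depend on $m$, satisfy
\[
\pi_0\ge\kappa,\qquad M_0([-1/\kappa,0])\ge\kappa,\qquad(1-\pi_0)F_1(\xi)\le m^{-\beta}.
\]
Let $(\hat\alpha,\alpha)=(q,q)$ for BH, or $(\hat\alpha,\alpha)=(q/\hat\pi_0,q/\pi_0)$ for Storey--BH. Then
\[
\mathrm{FDR}\{\mathcal R^{\mathrm{EB}}(\hat\alpha)\}\le\pi_0\alpha+Cm^{-c}\le q+Cm^{-c}.
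\]
Moreover, with probability at least $1-Cm^{-c}$,
\[
\mathcal R^{\mathrm{oracle}}\bigl((1-m^{-c})\alpha\bigr)\subseteq\mathcal R^{\mathrm{EB}}(\hat\alpha)\subseteq\mathcal R^{\mathrm{oracle}}\bigl((1+m^{-c})\alpha\bigr).
\]
\end{theorem}

The procedure uses neither $\kappa$ nor $\beta$. Every fixed $M_0$ satisfies the second condition for some $\kappa$. The third condition holds under the zero assumption. It also holds for arbitrary alternatives, Gaussian ones included, when $1-\pi_0\le m^{-\beta}$.

\section{Conclusion and Discussion}\label{sec:disc}
Conservative one-sided $p$-values can be corrected from a truncated sample without any model for the null prior. The worst-case error is then of order $r_n$. Raising the cutoff by one unit multiplies this rate by $e^{-\sqrt{\log n}/2}$, but it also admits more contamination.

The results have limits. The constants are not optimized, the FDR guarantee is asymptotic, and we have not studied numerical performance. The statistics are independent and the cutoff is deterministic. For $\eta>0$ the lower bound allows arbitrary contamination, so faster rates may be possible when the alternatives are known to be Gaussian mixtures. Finally, we do not know whether the unrestricted MLE attains $r_n$, and we do not claim that Theorem~\ref{thm:mle} is sharp for sub-Gaussian priors.

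\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Lemma~\ref{lem:extra}}\label{app:A}
In all the appendices $\eps\le\eps_0$, so $T$ is large. We begin with two auxiliary lemmas.

\begin{lemma}[Factorization]\label{lem:fact}
Let $\tau\in\{\xi,-\xi\}$. On $\R$ put $D=e^{-\omega^2/2+i\tau\omega}A-\eps B$, and let $a=\check A$, $b=\check B$, $d=\check D$.
\begin{itemize}
\item[(i)] $D=0$ on $[-T,T]$, and $A(0)=\frac18e^{-T^2/4+\tau T/2}$.
\item[(ii)] $\int(a^2+\eps^{-2}d^2)(1+x^2/T^2)\,dx\le CT$. Hence $\|a\|_1\le CT$ and $\|d\|_1\le C\eps T$.
\item[(iii)] The functions $a,b,d$ are real and integrable, $a$ is supported on $(-\infty,0]$, and $b$ is supported on $[0,\infty)$. The Fourier transforms of $a$ and $b$ equal $A$ and $B$ on the respective closed half-planes, and
\begin{equation}\label{eq:conv}
(\phi*a)(x-\tau)=\eps b(x)+d(x)\quad\text{for a.e. }x.
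\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1. Boundary values.} By the Plemelj formula, the limits of $\Gamma$ on $\R$ from above and from below are $\pm(T^2-\omega^2)_+/4+i\Theta(\omega)$, where
\[
\Theta(\omega)=\frac1{4\pi}\,\mathrm{p.v.}\!\int_{-T}^T\frac{T^2-s^2}{\omega-s}\,ds
=\frac1{4\pi}\Bigl\{(T^2-\omega^2)\log\Bigl|\frac{T+\omega}{T-\omega}\Bigr|+2T\omega\Bigr\}.
\]
This function is odd and continuous, with
\begin{equation}\label{eq:theta}
\Theta'(\omega)=\frac T\pi-\frac\omega{2\pi}\log\Bigl|\frac{T+\omega}{T-\omega}\Bigr|.
\end{equation}
The function $S$ is analytic across $(-T,T)$. For $|\omega|>T$ its limits from above and below are $\mp i\operatorname{sgn}(\omega)\sqrt{\omega^2-T^2}$. Substituting in \eqref{eq:AB} gives (i). It also gives $A(-\omega)=\overline{A(\omega)}$ and $B(-\omega)=\overline{B(\omega)}$ on $\R$, so that $a,b,d$ are real, and
\begin{equation}\label{eq:mod}
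\begin{aligned}
|A|&=|B|=|V|&&(|\omega|\ge T),\\
|A|&=|V|e^{-S^2/4+\tau S/2}\le C|V|e^{-(T^2-\omega^2)/8}&&(|\omega|\le T).
\end{aligned}
\end{equation}

\emph{Step 2. Norms.} Put $w(\omega)=\min(1,T/|\omega|)$ and $\zeta=S/T$, so that $V=\zeta^2/(1+\zeta)^3$. Since $\Re\zeta\ge0$, we have $|1+\zeta|^2\ge1+|\zeta|^2\ge w^{-2}$. Also $S'=-\omega/S$ and $V'=-\omega T^{-2}(2-\zeta)/(1+\zeta)^4$. Therefore, in both half-planes and on their boundaries,
\begin{equation}\label{eq:V}
|V|\le\min(|\zeta|^2,w),\qquad|V'|\le Cw^2/T,\qquad|VS'|\le w.
\end{equation}
The factor $|\zeta|^2=|1-\omega^2/T^2|$ absorbs the singularities in \eqref{eq:theta}, so $|V\Theta'|\le CTw$ on $\R$.

It follows that $|A|\le Cw$ and $|A'|\le CTw$ on $\R\setminus\{\pm T\}$, and that $B$ satisfies the same bounds for $|\omega|>T$. By (i), $|D|\le C\eps w$ and $|D'|\le C\eps Tw$. Both $A$ and $D$ are continuous, hence Lipschitz. As $\int w^2=4T$, Plancherel's identity gives the first bound in (ii). The other two follow by Cauchy--Schwarz. Inverting the definition of $D$ gives \eqref{eq:conv}, which shows that $b\in L^1$.

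\emph{Step 3. Supports.} The function $\Gamma$ is bounded. In the upper half-plane $S+i\omega$ tends to zero at infinity, and its modulus on the boundary is at most $T$. By the maximum principle and symmetry,
\begin{equation}\label{eq:S}
|S\pm i\omega|\le T\qquad(\pm\Im\omega>0).
\end{equation}
Thus $|A|$ and $|B|$ are at most a $T$-dependent multiple of $w$ in their half-planes, and they belong to the Hardy spaces $H^2$ there. The Paley--Wiener theorem gives the remaining claims.
\end{proof}

For the rest of this appendix $\tau=\xi$. For $\Im\lambda\le0$ define
\[
u_\lambda(x)=\int_x^\infty e^{i\lambda(x-u)}a(u)\,du,\qquad I(x,\lambda)=\int_x^\infty e^{i\lambda(x-u)}d(u)\,du .
\]
Convolve \eqref{eq:conv} with the bounded function $e^{i\lambda x}\mathbb I(x<0)$. By the supports of $a$ and $b$,
\begin{equation}\label{eq:key}
\int_{-\infty}^\xi\phi(z-\mu)\,u_\lambda(z-\xi)\,dz=\eps B(-\lambda)e^{i\lambda\mu}+I(\mu,\lambda)\qquad(\mu\le0).
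\end{equation}

\begin{lemma}[Oscillatory Integrals]\label{lem:osc}
For $x\le0$ and real $\lambda$ with $|\lambda|\le4T/5$,
\[
|J(x,\lambda)|+|\partial_\lambda J(x,\lambda)|\le C/T,\qquad|I(x,\lambda)|+|\partial_\lambda I(x,\lambda)|\le C\eps/T.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that for $U\in\{A,B\}$, $j\in\{1,2\}$ and all real $x$,
\begin{equation}\label{eq:osc}
\Bigl|\int_{|\omega|>T}\frac{U(\omega)e^{-i\omega x}}{(\omega+\lambda)^j}\,d\omega\Bigr|\le\frac CT .
\end{equation}
By conjugate symmetry it suffices to treat $\omega>T$, where $\omega+\lambda\ge\omega/5$. On $[T,T+\sqrt T]$ we have $|U|\le|\zeta|^2\le CT^{-1/2}$, so this interval contributes at most $C/T$.

Beyond it, the integrand is $V(\omega)(\omega+\lambda)^{-j}e^{i\vartheta(\omega)}$, with the appropriate boundary value of $V$ and
\[
\vartheta(\omega)=\Theta(\omega)\pm\tfrac\xi2\bigl(\sqrt{\omega^2-T^2}-\omega\bigr)-x\omega .
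\]
Here
\[
\Theta''(\omega)=\frac1{2\pi}\int_{-T}^T\frac{T^2-s^2}{(\omega-s)^3}\,ds\ge\frac{T^3}{12\pi\omega^3}.
\]
For $\omega\ge T+\sqrt T$, the second derivative of the middle term of $\vartheta$ has modulus
\[
\frac{T^3}{\omega^3}\cdot\frac{|\xi|}{2T}\Bigl(1-\frac{T^2}{\omega^2}\Bigr)^{-3/2}\le CT^{-1/4}\frac{T^3}{\omega^3}.
\]
Hence $\vartheta''\ge cT^3/\omega^3$ there.

Van der Corput's lemma \citep[Ch.~VIII, \S1.2]{stein} states that if $\vartheta''\ge\Lambda>0$ on an interval, then $|\int ue^{i\vartheta}|\le C\Lambda^{-1/2}(\|u\|_\infty+\|u'\|_1)$ on that interval, with $C$ absolute. Apply it on $[2^lT,2^{l+1}T]\cap[T+\sqrt T,\infty)$ for each $l\ge0$, with $u=V/(\omega+\lambda)^j$. We may take $\Lambda=c8^{-l}$, and \eqref{eq:V} gives $\|u\|_\infty+\|u'\|_1\le C4^{-l}/T$. The $l$th piece is therefore at most $C2^{-l/2}/T$. Summing proves \eqref{eq:osc}.

\emph{Step 2.} Suppose that $\check E\in L^1$, $|E|\le Cw$, and $E=0$ on $[-0.9T,0.9T]$. Then
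\begin{equation}\label{eq:prim}
\int_x^\infty e^{i\lambda(x-u)}\check E(u)\,du=-\int_{-\infty}^xe^{i\lambda(x-u)}\check E(u)\,du=\frac1{2\pi i}\int\frac{E(\omega)e^{-i\omega x}}{\omega+\lambda}\,d\omega .
\end{equation}
Indeed, after multiplication by $e^{-i\lambda x}$, the three expressions have the same weak derivative and vanish at $+\infty$. Differentiation in $\lambda$ replaces $(\omega+\lambda)^{-1}$ by $-(\omega+\lambda)^{-2}$.

Take $E=D$, which vanishes on $[-T,T]$. The term $\eps B$ contributes $O(\eps/T)$ by \eqref{eq:osc}. So does the other term, because $\int_T^\infty e^{-\omega^2/2}\,d\omega\le\eps/T$. This proves the bounds for $I$.

\emph{Step 3.} Fix a smooth $\chi_1$ that equals $1$ on $[-0.9,0.9]$ and vanishes outside $[-0.95,0.95]$. Write $A=A_1+A_2$ with $A_1=\chi_1(\cdot/T)A$.

Apply \eqref{eq:prim} to $A_2$. The range $|\omega|>T$ is covered by \eqref{eq:osc}. The range $0.9T\le|\omega|\le T$ contributes $O(T^{-2})$, since $\int_{-T}^T|A|\le C/T$ by \eqref{eq:mod}.

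On the support of $A_1$, the first two derivatives of $\log A$ are $O(T)$. So \eqref{eq:mod} shows that $A_1,A_1',A_1''$ are $O(e^{-cT^2})$. Plancherel's identity and Cauchy--Schwarz then give $\int(1+|u|)|\check A_1(u)|\,du\le Ce^{-cT^2}$. As $|x-u|\le|u|$ for $u\le x\le0$, this bounds the contribution of $A_1$ to both $J$ and $\partial_\lambda J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
For real $|\lambda|<T$ and $x\le0$,
\[
u_\lambda(x)=e^{i\lambda x}A(-\lambda)-J(x,\lambda),\qquad\eps B(-\lambda)=e^{-\lambda^2/2-i\xi\lambda}A(-\lambda).
\]
Multiply \eqref{eq:key} by $Q(\lambda)$ and take inverse transforms in $\lambda$. This gives
\begin{equation}\label{eq:rep}
\int_{-\infty}^\xi\phi(z-\mu)\{k(t-z)+K_z(t)\}\,dz=(k*\phi)(t-\mu)+E_\mu(t)\qquad(\mu\le0),
\end{equation}
where $E_\mu$ is the inverse transform of $Q\,I(\mu,\cdot)$. All these functions are real by conjugate symmetry.

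For $|\lambda|\le4T/5$ we have $V\ge c$ and $0\le T-S\le\lambda^2/T$. By \eqref{eq:theta},
\[
(\log A)'(\lambda)=V'/V+\lambda/2+i\Theta'+\xi(S'-i)/2=iT/\pi+O(1+|\lambda|).
\]
Together with \eqref{eq:mod} and $e^{T^2/4-\xi T/2}=T\rho/\eps$, this yields
\[
|Q(\lambda)|+\Bigl|Q'(\lambda)-\frac{iT}{\pi}Q(\lambda)\Bigr|\le C\,\frac{T\rho}{\eps}\,(1+|\lambda|)e^{-\lambda^2/8}.
\]
Plancherel's identity gives $2\pi\|\check U\|_*^2=\|U\|_2^2+\|U'-iTU/\pi\|_2^2$. Hence Lemma~\ref{lem:osc} implies $\|K_z\|_*\le C\rho/\eps$ and $\|E_\mu\|_*\le C\rho$.

The transform of $\phi-k*\phi$ is $\{1-\chi(\lambda/T)\}e^{-\lambda^2/2}$, which vanishes for $|\lambda|\le3T/4$. The same identity gives $\|\phi-k*\phi\|_*\le CTe^{-9T^2/32}\le C\rho$. Now integrate \eqref{eq:rep} against $M/F_M(\xi)$, whose mass is at most $1/\Phi(\xi)$. This proves \eqref{eq:extra}.

If $\|g_M-g_{M'}\|_1\le\eps$, then \eqref{eq:extra} and $\|k\|_1=\|\check\chi\|_1$ give $\|h_M-h_{M'}\|_1\le C\rho$. Since $f_M=h_M/\|h_M\|_1$ and $\|h_M\|_1\ge1$, we have $\|f_M-f_{M'}\|_1\le2\|h_M-h_{M'}\|_1$. This proves \eqref{eq:stab}.
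\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:tail}}\label{app:B}
Theorem~\ref{thm:main} rests on three lemmas.

\begin{lemma}[Risk of Algorithm~\ref{alg}]\label{lem:risk}
Let $M_0\in\M$, let the sample come from any law $P$ on $(-\infty,\xi]$, and put $\delta=\|P-g_{M_0}\|_1$. Then, whether or not $\delta\le\eta$,
\[
\E\bigl\{\|F_{\hat M}-F_{M_0}\|_\infty/\rho+\|G_{\hat M}-G_{M_0}\|_\infty/\eps\bigr\}\le C(1+\delta/\eps).
\]
\end{lemma}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\|\mathbb G_n-\E\mathbb G_n\|_\infty\le Cn^{-1/2}\le C\eps$. Also $\|\E\mathbb G_n-G_{M_0}\|_\infty\le\delta$.

With $\bar K=n^{-1}\sum_iK_{Z_i}$, we have $\tilde H(t)=(k*\mathbb G_n)(t)+\int_{-\infty}^t\bar K$. Since $\|\cdot\|_*$ is a Hilbert norm,
\[
\E\|\bar K-\E\bar K\|_*^2\le n^{-1}\sup_z\|K_z\|_*^2\le C\rho^2 .
\]
Thus $\E\|\tilde H-\E\tilde H\|_\infty\le C\rho$. By \eqref{eq:extra}, $\|\E\tilde H-H_{M_0}\|_\infty\le C\rho(1+\delta/\eps)$. It follows that $\E\mathcal D(M_0)\le C(1+\delta/\eps)$.

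By the triangle inequality,
\[
\|H_{\hat M}-H_{M_0}\|_\infty/\rho+\|G_{\hat M}-G_{M_0}\|_\infty/\eps\le2\mathcal D(M_0)+1 .
\]
Finally, $F_M=H_M/H_M(\infty)$ with $H_M(\infty)\ge1$, so $\|F_{\hat M}-F_{M_0}\|_\infty\le2\|H_{\hat M}-H_{M_0}\|_\infty$.
\end{proof}

\begin{lemma}[Two Indistinguishable Priors]\label{lem:two}
Let $\tau=-\xi$ and $\eps=n^{-1/2}+\eta$. There are a constant $\theta=\theta(\xi)>0$ and priors $N_0,N_1\in\M$ such that
\begin{equation}\label{eq:two}
f_{N_1}=\frac{f_{N_0}+v}{1+\theta\rho/8},\qquad v=\frac\theta T\,\phi*a,
\end{equation}
and $\mathfrak R(z)\ge|F_{N_0}(z)-F_{N_1}(z)|/4$ for every $z$.
\end{lemma}

\begin{proof}
Let $N_0$ have density
\[
\frac{|a(\mu)|}{2\|a\|_1}+\frac1{\pi T(1+\mu^2/T^2)},\qquad\mu\le0.
\]
Since $\|a\|_1\le CT$, adding $\theta a/T$ keeps this density nonnegative when $\theta$ is a small constant. The mass becomes $1+\theta A(0)/T=1+\theta\rho/8$. Normalizing defines $N_1$ and gives \eqref{eq:two}.

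Let $z\le\xi$. Integrating only over $\mu\in[z-\xi-1,z-\xi]$ shows that
\[
f_{N_0}(z)\ge\frac{c}{T\{1+(z-\xi)^2/T^2\}}.
\]
By \eqref{eq:conv}, $v(z)=\theta d(z-\xi)/T$ for a.e.\ $z\le\xi$. Put $\bar v=\int_{-\infty}^\xi v$. Lemma~\ref{lem:fact}(ii) gives
\[
\int_{-\infty}^\xi\frac{v^2}{f_{N_0}}\le C\theta^2\eps^2,\qquad|\bar v|\le C\theta\eps .
\]
On $(-\infty,\xi]$ we have $g_{N_1}-g_{N_0}=(v-\bar vg_{N_0})/\{F_{N_0}(\xi)+\bar v\}$. Hence, for $\theta$ small enough,
\begin{equation}\label{eq:chi}
\int_{-\infty}^\xi\frac{(g_{N_1}-g_{N_0})^2}{g_{N_0}}\le C\theta^2\eps^2\le\frac{\eps^2}{8}.
\end{equation}

If $\eta\le n^{-1/2}$, then \eqref{eq:chi} is at most $1/(2n)$, so the Kullback--Leibler divergence between the two sample laws is at most $1/2$. By Pinsker's inequality, they differ by at most $1/2$ on every event. If $\eta>n^{-1/2}$, then $\|g_{N_1}-g_{N_0}\|_1\le\eps/\sqrt8\le\eta$. In that case $(N_0,g_{N_0})$ and $(N_1,g_{N_0})$ both belong to $\mathcal P_\eta$ and have the same sample law. In either case the minimum of the two sample densities has integral at least $1/2$. The two risks of any estimator therefore sum to at least $|F_{N_0}(z)-F_{N_1}(z)|/2$, which is Le Cam's two-point bound.
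\end{proof}

\begin{lemma}[Size of $\Gamma$ off the Real Axis]\label{lem:pois}
For $y>0$ and $s\in\R$, we have $\Gamma(\pm iyT)=\pm T^2\psi(y)$ and
\[
T^2\psi(y)-s^2/4\le\pm\Re\Gamma(s\pm iyT)\le T^2\psi(y).
\]
\end{lemma}

\begin{proof}
The first identity is a direct integration. The function $U(s)=\pm\Re\Gamma(s\pm iyT)$ is the convolution of $(T^2-s^2)_+/4$ with the Cauchy density of scale $yT$. Both factors are even and unimodal, so $U$ is even and largest at $0$. The distributional second derivative of $(T^2-s^2)_+/4$ is at least $-1/2$. Hence $U''\ge-1/2$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:risk} with $\delta\le\eta\le\eps$.

For (b), take the priors of Lemma~\ref{lem:two}. By \eqref{eq:two},
\[
(1+\theta\rho/8)\{F_{N_0}(z)-F_{N_1}(z)\}=\frac{\theta\rho}8F_{N_0}(z)-\int_{-\infty}^zv .
\]
As $F_{N_0}(z)\ge\Phi(z_0)$, it suffices to show that $\int_{-\infty}^{xT}|v|=o(\rho)$.

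Since $x<1/\pi$, \eqref{eq:psi} allows us to fix $y>0$ with $xy+\psi(y)<1/4$. By \eqref{eq:V}, \eqref{eq:S} and Lemma~\ref{lem:pois},
\[
\int_0^\infty e^{-2yTu}b(u)^2\,du=\frac1{2\pi}\int|B(s+iyT)|^2\,ds\le e^{2\psi(y)T^2+CT}.
\]
Using \eqref{eq:conv} and Cauchy--Schwarz, we conclude that
\[
\int_{-\infty}^{xT}|v|\le\frac\theta T\Bigl(\|d\|_1+\eps\int_0^{xT+|\xi|}|b|\Bigr)\le C\eps+e^{\{xy+\psi(y)-1/2\}T^2+CT}=o(\rho).\qedhere
\]
\end{proof}

Theorem~\ref{thm:tail} needs one more lemma. Write $\bar H_M=(1-F_M)/F_M(\xi)$, and recall the Laplace inversion formula
\begin{equation}\label{eq:inv}
1-\Phi(t-\mu)=\frac1{2\pi}\int_{\Im\lambda=-Y}e^{i\lambda(\mu-t)-\lambda^2/2}\,\frac{d\lambda}{i\lambda}\qquad(Y>0).
\end{equation}

\begin{lemma}[Stability of the Tail]\label{lem:tail}
Fix $0<y_0<y_1$. Let $M,M'\in\M$ and $\Delta=\|G_M-G_{M'}\|_\infty$. For every $\eps\le\eps_0$, $y\in[y_0,y_1]$ and $t\in\R$,
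\[
|\bar H_M(t)-\bar H_{M'}(t)|\le(1+\Delta/\eps)\exp\bigl[-yTt+\{y^2/2-\psi(y)\}T^2+CT\bigr].
\]
\end{lemma}

\begin{proof}
Take $\tau=\xi$, $\lambda=s-iyT$ and $\nu=M/F_M(\xi)-M'/F_{M'}(\xi)$. We have $u_\lambda'=i\lambda u_\lambda-a$ and $\|u_\lambda\|_1\le\|a\|_1/(yT)$, so $\|u_\lambda'\|_1\le CT(1+|\lambda|)$. Also $|I(\mu,\lambda)|\le\|d\|_1\le C\eps T$.

Integrate \eqref{eq:key} against $\nu$. The left side becomes $\int u_\lambda(z-\xi)\,d(G_M-G_{M'})(z)$. Integration by parts bounds its modulus by $\Delta\|u_\lambda'\|_1$. Hence
\[
\Bigl|\int e^{i\lambda\mu}\,d\nu(\mu)\Bigr|\le\frac{CT(1+|\lambda|)(1+\Delta/\eps)}{|B(-\lambda)|}.
\]
At the point $-\lambda$ we have $y_0\le|\zeta|\le1+|\lambda|$, so $|V|\ge c/(1+|\lambda|)$. By \eqref{eq:S} and Lemma~\ref{lem:pois},
\[
|B(-\lambda)|^{-1}\le(1+|\lambda|)\,e^{-\psi(y)T^2+s^2/4+CT}.
\]
Now integrate \eqref{eq:inv} against $\nu$ with $Y=yT$. Since $|e^{-i\lambda t-\lambda^2/2}|=e^{-yTt+y^2T^2/2-s^2/2}$, what remains is the integral of $e^{-s^2/4}$ times a polynomial in $|s|$ and $T$. This is absorbed in $e^{CT}$.
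\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Put $t=xT$, and let $y>0$ be the maximizer in the definition of $\gamma(x)$. By \eqref{eq:gam},
\begin{equation}\label{eq:negl}
\{1-\Phi(t)\}\rho\le e^{-\{\gamma(x)+c\}T^2}.
\end{equation}

\emph{Step 1. Upper bound.} We have
\[
|F_{\hat M}(t)-F_{M_0}(t)|\le|\bar H_{\hat M}(t)-\bar H_{M_0}(t)|+\bar H_{M_0}(t)\,|F_{\hat M}(\xi)-F_{M_0}(\xi)|.
\]
By Lemmas~\ref{lem:risk} and~\ref{lem:tail}, the first term has mean at most $e^{-\gamma(x)T^2+CT}$. The second has mean at most $C\{1-\Phi(t)\}\rho$, which is smaller by \eqref{eq:negl}.

\emph{Step 2. Lower bound.} Take $\tau=-\xi$. By \eqref{eq:two},
\[
(1+\theta\rho/8)\{F_{N_0}(t)-F_{N_1}(t)\}=\int_t^\infty v-\frac{\theta\rho}8\{1-F_{N_0}(t)\}.
\]
In view of Lemma~\ref{lem:two} and \eqref{eq:negl}, it suffices to prove $|\int_t^\infty\phi*a|\ge e^{-\gamma(x)T^2-CT}$. By \eqref{eq:inv},
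\[
\int_t^\infty\phi*a=\frac1{2\pi}\int e^{W(s)}X(s)\,ds,
\]
where, with $\lambda=s-iyT$,
\[
W(s)=-i\lambda t-\lambda^2/2+\Gamma(\lambda),\qquad X(s)=\frac{V(\lambda)}{i\lambda}\,e^{\tau\{S(\lambda)-i\lambda\}/2}.
\]

By scaling, $W(s)=T^2W_1(s/T-iy)$, where $W_1$ is analytic in the lower half-plane and does not depend on $T$. Lemma~\ref{lem:pois} gives $W_1(-iu)=-\{xu-u^2/2+\psi(u)\}$ for $u>0$. Hence $W(0)=-\gamma(x)T^2$, $W_1'(-iy)=0$ and $W_1''(-iy)=-\Lambda$, where $\Lambda=1-\psi''(y)\ge1/2$. So $W(s)-W(0)\to-\Lambda s^2/2$ for each $s$ as $T\to\infty$. Lemma~\ref{lem:pois} also gives $\Re\{W(s)-W(0)\}\le-s^2/4$.

On the line of integration, $|V|\le1$, $|\lambda|\ge yT$ and $|S'|\le C$. The number $V(-iyT)$ is positive and does not depend on $T$, and $S'(-iyT)=iy/\sqrt{1+y^2}$. Therefore $|X(0)|\ge e^{-CT}$ and $|X(s)/X(0)|\le Ce^{C|s|}$. Moreover $X(s)/X(0)\to e^{i\ell s}$, where $\ell=\tau(y/\sqrt{1+y^2}-1)/2$. By dominated convergence,
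\[
\frac1{e^{W(0)}X(0)}\int e^{W(s)}X(s)\,ds\longrightarrow\int e^{-\Lambda s^2/2+i\ell s}\,ds>0 .
\]
This proves the required lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:mle}}\label{app:C}
\begin{proof}
Write $g_0=g_{M_0}$ and $\hat g=g_{\hat M_{\mathrm{ML}}}$. By \eqref{eq:stab}, it suffices to show that $\|\hat g-g_0\|_1\le\eps_n$ with probability at least $1-1/n$. The condition $\eps_n\le\eps_0$ lets us assume that $n$ is large. We combine an entropy bound of the kind in \citet{gv} and \citet{zhang} with the convexity device in \citet{vdg}.

\emph{Step 1. Covering.} Split $[-L,\xi]$ into at most $CL/\sqrt{\log n}$ intervals of length at most $\sqrt{\log n}$. Fourier inversion gives $\|h_M^{(r)}\|_\infty\le(Cr)^{r/2}$ for $r\ge1$. On each interval, $g_M$ is therefore within $(Cr^{-1}\log n)^{r/2}$ of a Taylor polynomial of degree less than $r$. This error is at most $n^{-3}$ for a suitable $r\le C\log n$.

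In the supremum norm on that interval, these polynomials lie in a ball of radius $C$ in an $r$-dimensional space. Such a ball is covered by $(Cn^3)^r$ balls of radius $n^{-3}$. Thus $\{g_M\}$ can be split into at most $\exp\{CL(\log n)^{3/2}\}$ cells, each of diameter at most $4n^{-3}$ in the supremum norm on $[-L,\xi]$.

\emph{Step 2. Union bound.} Since $(\hat g+g_0)/2$ belongs to the class,
\[
\prod_{i=1}^n\frac{2\hat g}{\hat g+g_0}(Z_i)\ge1 .
\]
In each cell that contains a density at $L^1$ distance more than $\eps_n$ from $g_0$, pick one such density $g_j$. Define
\[
U_j=\frac{2g_j}{g_j+g_0}+\frac{8n^{-3}}{g_0}\quad\text{on }[-L,\xi],\qquad U_j=2\quad\text{on }(-\infty,-L).
\]
The map $g\mapsto2g/(g+g_0)$ is at most $2$ and has derivative at most $2/g_0$. So $2g/(g+g_0)\le U_j$ for every $g$ in the cell. By Cauchy--Schwarz,
\[
\int\frac{2g_jg_0}{g_j+g_0}=1-\frac12\int\frac{(g_j-g_0)^2}{g_j+g_0}\le1-\frac{\eps_n^2}4 .
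\]
Hence $\E U_j(Z_1)\le1-\eps_n^2/4+Cn^{-2}+CF_0(-L)\le1-\eps_n^2/8$ when $C_0$ is large. If $\|\hat g-g_0\|_1>\eps_n$, then $\prod_iU_j(Z_i)\ge1$ for some $j$. By Markov's inequality, this has probability at most
\[
\exp\{CL(\log n)^{3/2}-n\eps_n^2/8\}\le1/n
\]
when $C_0$ is large.
\end{proof}

\section{Proof of Theorem~\ref{thm:fdr}}\label{app:D}
\begin{proof}
By enlarging $C$, we may assume that $m$ is large.

\emph{Step 1. A good event.} We have $F(\xi)\ge\kappa\Phi(\xi)$. By Chebyshev's inequality, $|n/m-F(\xi)|\le m^{-1/4}$ with probability at least $1-m^{-1/2}$. On this event, \eqref{eq:leak} and Lemma~\ref{lem:risk} show that $\Delta=\|G_{\hat M}-G_{M_0}\|_\infty$ satisfies
\[
\E(\Delta\mid\mathcal S_0)\le C(n^{-1/2}+m^{-\beta})\le Cm^{-\beta}.
\]
Hence the event $\mathcal E=\{|n/m-F(\xi)|\le m^{-1/4},\ \Delta\le m^{-\beta/2}\}$ has probability at least $1-Cm^{-\beta/2}$.

\emph{Step 2. Relative errors on $\mathcal E$.} Lemma~\ref{lem:tail} is deterministic, so we may apply it with $\eps=m^{-\beta/2}$, that is, with $T=\sqrt{\beta\log m}$. For $\xi\le z\le z_m=2\sqrt{\log m}$, take $y=\max(z/T,1/4)\le2/\sqrt\beta$. Then
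\[
|\bar H_{\hat M}(z)-\bar H_{M_0}(z)|\le2\exp\Bigl\{-\frac{z^2}2+\frac{(yT-z)^2}2-\psi(y)T^2+CT\Bigr\}\le e^{-z^2/2-cT^2}.
\]
To check the last inequality, note that if $z\ge T/4$, then $yT=z$ and $\psi(y)\ge\psi(2/\sqrt\beta)>0$. Otherwise $(yT-z)^2/2\le T^2/32+CT$, while $\psi(1/4)\ge1/4-1/(4\pi)>1/32$ by \eqref{eq:psi}.

On the same range,
\[
\bar H_{M_0}(z)\ge\kappa\{1-\Phi(z+1/\kappa)\}\ge e^{-z^2/2-CT}.
\]
Thus $\bar H_{\hat M}/\bar H_{M_0}=1+O(m^{-c})$ uniformly on $[\xi,z_m]$. Now $1/F_M(\xi)=1+\bar H_M(\xi)$ and $1-F_M=F_M(\xi)\bar H_M$. Also $n/m=\pi_0F_0(\xi)+O(m^{-c})$. It follows that
\[
\sup_{\xi\le z\le z_m}\Bigl|\frac{1-\hat F_0(z)}{1-F_0(z)}-1\Bigr|+\Bigl|\frac{\hat\pi_0}{\pi_0}-1\Bigr|\le Cm^{-c}.
\]

\emph{Step 3. Comparison with the oracle.} Decrease $c$ and put $\alpha_\pm=(1\pm m^{-c})\alpha$. On $\mathcal E$, for every $i$ and every $1\le r\le m$,
\begin{equation}\label{eq:impl}
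p_i^{\mathrm{oracle}}\le\frac{\alpha_-r}m\quad\Longrightarrow\quad p_i^{\mathrm{EB}}\le\frac{\hat\alpha r}m\quad\Longrightarrow\quad p_i^{\mathrm{oracle}}\le\frac{\alpha_+r}m .
\end{equation}
For $\xi<Z_i\le z_m$ this is Step 2. For $Z_i>z_m$ all three inequalities hold, because both $p$-values are at most $1-\Phi(z_m)\le m^{-2}$. For $Z_i\le\xi$ none of them holds. The two inclusions in the theorem follow from \eqref{eq:impl} and the definition of BH.

\emph{Step 4. FDR.} We use the standard leave-one-out argument \citep{by}. Let $R_i\ge1$ be the number of rejections made by the whole procedure when $Z_i$ is replaced by $+\infty$. It is a function of $(Z_j)_{j\ne i}$.

Suppose that hypothesis $i$ is rejected. Then $Z_i>\xi$, so the replacement changes neither $\hat F_0$ nor $\hat\pi_0$. It only lowers a $p$-value that is already rejected, and hence $R_i=|\mathcal R^{\mathrm{EB}}(\hat\alpha)|$. By \eqref{eq:impl}, the false discovery proportion on $\mathcal E$ is at most
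\[
\sum_{i=1}^m\frac{\mathbb I(i\text{ is null},\ 1-F_0(Z_i)\le\alpha_+R_i/m)}{R_i}.
\]
Given that $i$ is null, $1-F_0(Z_i)$ is uniform and independent of $R_i$. Each summand therefore has mean at most $\pi_0\alpha_+/m$. We conclude that $\mathrm{FDR}\le\pi_0\alpha_++\mathbb P(\mathcal E^c)\le\pi_0\alpha+Cm^{-c}$.
\end{proof}

\end{document}
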